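\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{inftheorem}[theorem]{Informal Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hop}{\widehat H}
\newcommand{\tS}{\widetilde S}
\newcommand{\tH}{\widetilde H}
\newcommand{\tE}{\widetilde E}
\newcommand{\ts}{\widetilde s}
\newcommand{\tp}{\widetilde p}
\newcommand{\tO}{\widetilde O}
\newcommand{\hU}{\widehat U}
\newcommand{\hK}{\widehat K}
\newcommand{\hT}{\widehat T}
\newcommand{\e}{\mathrm e}
\newcommand{\iu}{\mathrm i}
\newcommand{\eps}{\epsilon}
\renewcommand{\Re}{\operatorname{Re}}

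\title{Tapered Quantum Subspace Diagonalization:\\ Backward Stability and the Heisenberg Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum subspace diagonalization (QSD) estimates the eigenvalues of a Hamiltonian by truncating and solving a noisy, nearly singular generalized eigenvalue problem. Its known general error bounds stop at the shot-noise limit, and they allow false eigenvalues far below the ground-state energy. We remove both limitations for the form of QSD in which both matrices are built from one measured sequence of overlaps at times $0,\ldots,n$. Suppose the Hamiltonian has norm at most one, the Krylov vectors are rescaled by an explicit taper, the threshold $\eps$ is at least twice the normalized noise level, and $n$ exceeds a constant times $L^2$, where $L=\log(n/\eps)$. With no assumption on gaps or conditioning, we prove that the $j$th computed eigenvalue is at least the $j$th true one minus $O(L^2/n)$. We also prove backward stability: the computed eigenvalues, with explicit nonnegative weights, reproduce the first quarter of the signal to within $O(L^2\eps)$ in the norm that measures the noise. It follows that QSD finds the ground-state energy at the Heisenberg limit, up to logarithms, given only a lower bound on the initial overlap. Without the taper, we prove a ground-state error bound $O(\log n/(n\eps))$ when $\eps$ exceeds the noise by a logarithmic factor and the overlap is at least $10\eps$. This weaker bound is sharp up to a factor $n^{o(1)}$ for worst-case noise when $\eps=n^{-a}$, $0<a\le1$.
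\end{abstract}

\section{Introduction}

Quantum subspace diagonalization \cite{PM,SHE} is a simple way to extract eigenvalues from a quantum computer. One evolves an initial state for several lengths of time, measures inner products between the resulting states, and applies the Rayleigh--Ritz method on a classical computer. The projected problem is nearly singular and its entries are noisy, so the small eigenvalues of the overlap matrix are discarded first. Epperly, Lin, and Nakatsukasa \cite{ELN} gave the first proof that this \emph{thresholding} can yield an accurate ground-state energy.

Their theory leaves open how good the method really is. The best phase estimation algorithms reach the \emph{Heisenberg limit}: their error is inversely proportional to the total evolution time, and they need no spectral gap. QSD is commonly regarded as limited by shot noise, with an error that decays only like the inverse square root of that time \cite[\S6]{Kirby}. It is also known for producing false eigenvalues below the ground-state energy \cite{JM}.

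The QSD matrices are Toeplitz, a property that \cite[\S4.1]{ELN} records but does not use in its main analysis. This article shows that the Toeplitz structure, when the noise shares it, changes the picture. After a diagonal rescaling of the Krylov basis, thresholding is backward stable, it preserves the variational principle up to nearly the inverse evolution time, and it attains the Heisenberg limit up to logarithms.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Re P=(P+P^*)/2$, $[P,Q]=PQ-QP$, and $x_+=\max(x,0)$. Real eigenvalues are ordered as $\lambda_0(P)\le\lambda_1(P)\le\cdots$, and $e_j$ is a coordinate vector. The letter $C$ denotes a universal constant that may change from line to line. The symbol $O(x)$ stands for a scalar, vector, or matrix of norm at most $Cx$, and $\tO$ also hides logarithmic factors.

\subsection{Quantum subspace diagonalization from overlap data}

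Let $\Hop$ be a Hermitian matrix, scaled so that $\|\Hop\|\le1$ and the time step is $1$. Let $\varphi_0$ be a unit vector and $\varphi_k=\e^{\iu k\Hop}\varphi_0$. Denote by $E_0<\cdots<E_{N-1}$ the distinct eigenvalues on whose eigenspaces $\varphi_0$ has a nonzero projection, and by $p_0,\ldots,p_{N-1}$ the squared norms of these projections. The number $N$ may be exponentially large. The Hadamard test provides estimates of the \emph{signal}
\[
 s_k=\varphi_0^*\varphi_k=\int \e^{\iu k\theta}\,d\mu(\theta),\qquad \mu=\sum_i p_i\delta_{E_i}.
\]
We are given numbers $\ts_k$ for $|k|\le n$, with $\ts_{-k}=\overline{\ts_k}$. As in \cite{ELN}, errors are measured in the spectral norm, which we normalize:
\[
 \|a\|_\ell:=\frac1\ell\,\big\|(a_{k-j})_{j,k=0}^{\ell}\big\|,\qquad \eta:=\|\ts-s\|_n .
\]
In this norm an eigenvalue of weight $p$ contributes a signal of size about $p$. Apart from its size, the noise is arbitrary.

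Let $n=4m+1$ with $m\ge1$, and index vectors in $\mathbb C^n$ by $-2m\le j\le 2m$. Given weights $w_j>0$, let $K$ be the matrix with columns $w_j\varphi_j$. The Rayleigh--Ritz pair for $\sin\Hop$ in this basis is $H=K^*\sin(\Hop)K$, $S=K^*K$. Its entries are
\begin{equation}\label{eq:HS}
 H_{jk}=w_jw_k\,\frac{s_{k-j+1}-s_{k-j-1}}{2\iu},\qquad S_{jk}=w_jw_k\,s_{k-j}.
\end{equation}
Replacing $s$ by $\ts$ gives the noisy pair $(\tH,\tS)$.

\begin{algorithm}[QSD with threshold $\eps$]\label{alg}
Let the diagonal matrix $\Lambda$ hold the $r$ eigenvalues of $\tS$ that exceed $\eps$, and let $V$ hold orthonormal eigenvectors for them. Compute the eigenvalues and orthonormal eigenvectors $y_0,\ldots,y_{r-1}$ of
\[
 A=\Lambda^{-1/2}V^*\tH V\Lambda^{-1/2}.
\]
Return the energies and weights
\[
 \tE_j=\arcsin\lambda_j(A),\qquad \tp_j=n\,\big|y_j^*\Lambda^{-1/2}f(\Lambda)V^*e_0\big|^2,\qquad\text{where } f(x)=\frac{(x-\eps)_+^2}{x+\eps}.
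\]
An eigenvalue of $A$ outside $[-1,1]$ is first moved to the nearer endpoint.
\end{algorithm}

The eigenvalues of $A$ are exactly those given by the thresholding procedure of \cite{ELN}. We call the algorithm \emph{untapered} if $w_j=n^{-1/2}$, and \emph{tapered} if
\begin{equation}\label{eq:taper}
 w_j=n^{-1/2}\e^{-\kappa(|j|-m)_+},\qquad \kappa=\frac{2L}{m},\qquad L=\log\frac n\eps .
\end{equation}
The taper changes neither the Krylov space nor the measurements. It only affects which directions are discarded.

\begin{remark}[Other QSD methods]
Building both matrices from overlaps is the idea of the unitary variants of QSD \cite{CG,Klymko}. Finite differences such as \eqref{eq:HS} appear in \cite{Kanasugi,SY}. The version analyzed in \cite{ELN} measures the projected Hamiltonian separately. Our bounds cannot hold in that noise model: the perturbation $H\mapsto H+\eta S$ has norm at most $\eta$ and moves every Ritz value by $\eta$, however large $n$ is.
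\end{remark}

\subsection{Earlier analyses and their limits}

The perturbation theorem of \cite{ELN} assumes a gap in the spectrum of $S$ at the threshold and a gap above the least Ritz value. Its bound involves an eigenvalue condition number and grows polynomially with $n$. Kirby \cite{Kirby} proved, under much weaker hypotheses, an upper bound on $\tE_0-E_0$ that is linear in the noise for gapped Hamiltonians. His lower bound is of order $-\eta/\eps$, which does not tend to zero for the usual choice $\eps\asymp\eta$. Sampling errors are analyzed in \cite{LLH}, and a Chebyshev variant in \cite{Park}. To our knowledge, none of these analyses gives Heisenberg scaling. Tikhonov regularization restores the variational principle for the ground state \cite{Zhang}, but it replaces thresholding by a different procedure.

Faster rates are known for related subspace methods under structural assumptions. Ding, Epperly, Lin, and Zhang \cite{DELZ} proved an $\tO(n^{-3/2})$ bound for ESPRIT under independent noise. They assume that a known number of separated eigenvalues dominate the total weight of all the others. Window functions have long been used in filter diagonalization \cite{WN}. Stroschein, Castaldo, and Reiher \cite{SCR} bound the error of a version with prolate windows, assuming that the detected dimension equals the number of eigenvalues in the chosen band and that the reduced problem is well conditioned. They observe Heisenberg scaling numerically, and \cite{Leim} derives it asymptotically for a band containing one eigenvalue. The interpretation of quantum Krylov output as a quadrature rule is developed in \cite{Szego}.

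Our results allow an arbitrary spectral measure $\mu$. In particular, the eigenvalues of $\tS$ may crowd the threshold from both sides. The retained subspace is then discontinuous in the data, so it cannot be compared with its noise-free counterpart.

\subsection{Overview and main results}

Our first result describes the entire output of the tapered algorithm. Theorems~\ref{thm:var} and~\ref{thm:back} are its formal version.

\begin{inftheorem}\label{inf:main}
Suppose $2\eta\le\eps\le1$ and $n\ge CL^2$. For every Hamiltonian with $\|\Hop\|\le1$ and every initial state, the tapered algorithm returns $r\le N$ energies with the following properties.
\begin{enumerate}
\item[(i)] \emph{Variational principle:} $\tE_j\ge E_j-CL^2/n$ for all $j<r$.
\item[(ii)] \emph{Backward stability:} the signal $\widehat s_k=\sum_j\tp_j\e^{\iu k\tE_j}$ satisfies $\|\widehat s-s\|_m\le CL^2\eps$, where $m=(n-1)/4$.
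\end{enumerate}
\end{inftheorem}

Thus the output is the exact spectral data of another Hamiltonian and another, unnormalized, initial vector. At noise level $CL^2\eps$, this system cannot be told apart from the true one on the first quarter of the time window. It also has no more energy levels than any instance that fits the data to within $\eps/2$.

Forward error bounds follow from this by testing against polynomials (section~\ref{sec:forward}).

\begin{inftheorem}\label{inf:forward}
Assume in addition that $p_0\ge CL^2\eps$. Then $|\tE_0-E_0|\le CL^2/n$. If also $E_1-E_0\ge CL^2/n$, then
\[
 |\tE_0-E_0|\le \frac{CL^4\eps}{n\,p_0}.
\]
With exact Hadamard tests at random times and a known bound $p_0\ge p$, the algorithm reaches accuracy $\xi$ in total evolution time $\tO(p^{-2}\xi^{-1})$, with no gap assumption.
\end{inftheorem}

For $\eps\asymp\eta$, the displayed bound is optimal among all algorithms up to the factor $L^4$. We also locate every excited state of weight at least $CL^2\eps$, and we resolve a lowest cluster of levels spaced more closely than $1/n$ when the noise is small enough. The costs for the ground-state energy equal, up to logarithms, those of the filtering algorithms in \cite{LT,Wang}. What is new here is that QSD attains them.

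Our last result shows what the taper contributes (Theorems~\ref{thm:plain} and~\ref{thm:ghost}).

\begin{inftheorem}\label{inf:plain}
If $C\eta\log n\le\eps\le p_0/10$, the untapered algorithm satisfies $|\tE_0-E_0|\le C\log n/(n\eps)$. For $\eps=n^{-a}$ with fixed $0<a\le1$ and worst-case noise, this is sharp up to a factor $n^{o(1)}$, even when $p_0\ge1/2$.
\end{inftheorem}

The proofs for the tapered method rest on one observation. A Toeplitz matrix is invariant under the shift except at its boundary; this is its displacement structure \cite{KS}. The taper makes the boundary negligible, and as a result $\eps(\tS+\eps I)^{-1}$ commutes with the shift up to $O(L/n)$. This estimate holds for the noisy matrix itself, so we never need the retained subspace to be stable.

Section~\ref{sec:var} proves the variational principle and section~\ref{sec:back} proves backward stability. Section~\ref{sec:forward} derives forward errors and costs. Section~\ref{sec:plain} treats the untapered method.

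\section{A Variational Principle for the Thresholded Problem}\label{sec:var}

Throughout sections~\ref{sec:var}--\ref{sec:forward} we use the taper \eqref{eq:taper} and assume
\begin{equation}\label{eq:standing}
 0<\eps\le1,\qquad \eta\le\eps/2,\qquad n\ge C_0L^2,
\end{equation}
where $C_0$ is a sufficiently large universal constant. Then $L\ge1$, and $\kappa L$ is as small a constant as we wish. Also $\|K\|\le1$ and $\|\tS-S\|\le\eta$, so $-\frac\eps2I\preceq\tS\preceq2I$.

\begin{theorem}\label{thm:var}
Under \eqref{eq:standing}, the tapered algorithm returns $r\le N$ energies, and $\tE_j\ge E_j-CL^2/n$ for $0\le j<r$.
\end{theorem}

We shall use three standard facts. For the first, see \cite[\S VII.2]{Bhatia}.

\begin{fact}\label{fact:syl}
If $\Re P\succeq aI$, $\Re Q\succeq bI$, and $a+b>0$, then $\|D\|\le\|PD+DQ\|/(a+b)$ for every $D$.
\end{fact}

Indeed, $D=\int_0^\infty\e^{-uP}(PD+DQ)\e^{-uQ}\,du$. The next fact follows by applying Duhamel's formula to $[Q,\e^{\iu tP}]$.

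\begin{fact}\label{fact:fourier}
If $P$ is Hermitian and $g(x)=\int\e^{\iu tx}\,\widehat g(t)\,dt$ with $\widehat g$ integrable, then
\[
 \|[Q,g(P)]\|\le\int\min\big(|t|\,\|[Q,P]\|,\,2\|Q\|\big)\,|\widehat g(t)|\,dt .
\]
\end{fact}

\begin{fact}[Kahan \cite{Kahan}]\label{fact:kahan}
If an $r\times r$ matrix $M$ has real eigenvalues, then $|\lambda_j(M)-\lambda_j(\Re M)|\le\lceil\log_2r\rceil\,\|M-M^*\|$ for every $j$.
\end{fact}

To see this, put $M$ in Schur form. Its strictly upper triangular part is that of $M-M^*$. Repeated halving splits this part into $\lceil\log_2r\rceil$ matrices, each a direct sum of submatrices of $M-M^*$. Weyl's inequality finishes the argument.

\subsection{The Overlap Matrix Nearly Commutes with the Shift}

Let $Z$ be the cyclic shift, $Ze_j=e_{j+1}$ with indices modulo $n$. Put $W=\operatorname{diag}(w_j)$ and
\[
 T=WZW^{-1},\qquad T^\sharp=(T^{-1})^*=W^{-1}ZW,\qquad \tau=\e^{-\kappa m}=(\eps/n)^2\le\kappa\eps^2 .
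\]
Cyclically adjacent weights have ratio between $\e^{-\kappa}$ and $\e^\kappa$. Hence
\begin{equation}\label{eq:TZ}
 T=Z+O(\kappa),\qquad T^\sharp=Z+O(\kappa).
\end{equation}
For real $\alpha$, define
\[
 X_\alpha=\frac{\e^{\iu\alpha}Z-\e^{-\iu\alpha}Z^*}{2\iu},\qquad
 Y_\alpha=\frac{\e^{\iu\alpha}T-\e^{-\iu\alpha}T^{-1}}{2\iu}=X_\alpha+O(\kappa).
\]
The Hermitian matrix $X_\alpha$ plays the role of $\sin(\Hop+\alpha I)$ on coefficient vectors.

\begin{lemma}\label{lem:shift}
We have
\[
 Y_\alpha K^*=K^*\sin(\Hop+\alpha I)+O(\tau),\qquad \tH=Y_0\tS+O(\tau),\qquad T\tS=\tS T^\sharp+O(\tau).
\]
\end{lemma}

\begin{proof}
For $j\ne-2m$, row $j$ of $TK^*$ is $w_j\varphi_{j-1}^*=w_j\varphi_j^*\e^{\iu\Hop}$. The remaining row carries the factor $w_{-2m}=\tau n^{-1/2}$. The same reasoning applies to $T^{-1}$, so $T^{\pm1}K^*=K^*\e^{\pm\iu\Hop}+O(\tau)$. This gives the first identity.

Let $G_{jk}=w_jw_k\ts_{k-j+1}$, so that $\tH=(G-G^*)/2\iu$. The only nonzero row of $T\tS-G$ has entries $w_{-2m}w_k(\ts_{k-2m}-\ts_{k+2m+1})$. Its norm is at most $2\tau\|\ts\|_n=O(\tau)$. Likewise $T^{-1}\tS=G^*+O(\tau)$, whose adjoint is $\tS T^\sharp=G+O(\tau)$. The other two identities follow.
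\end{proof}

Now define
\[
 \Theta=\eps(\tS+\eps I)^{-1}.
\]
Its spectrum lies in $(0,2]$, and the range of $V$ is its spectral subspace for $(0,1/2)$.

\begin{lemma}\label{lem:comm}
Let $\chi:[0,2]\to\mathbb R$ have a Lipschitz derivative. Then $\|[Z,\chi(\Theta)]\|$ and $\|[X_\alpha,\chi(\Theta)]\|$ are at most $C_\chi\kappa$, where $C_\chi$ depends only on $\chi$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:shift} and \eqref{eq:TZ} give $T(\tS+\eps I)-(\tS+\eps I)T^\sharp=O(\kappa\eps)$. Multiply on both sides by $\Theta$ and divide by $\eps$ to get $\Theta T-T^\sharp\Theta=O(\kappa)$. By \eqref{eq:TZ} again, $[Z,\Theta]=O(\kappa)$.

Extend $\chi$ to a compactly supported function with Lipschitz derivative. Then $(1+t^2)\widehat\chi$ is square integrable, so $(1+|t|)\widehat\chi$ is integrable. Fact~\ref{fact:fourier} bounds $[Z,\chi(\Theta)]$, and taking adjoints bounds $[Z^*,\chi(\Theta)]$.
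\end{proof}

We apply this lemma to only two fixed functions, so $C_\chi$ is a universal constant below.

\subsection{Which Frequencies Does Thresholding Retain?}

The projector $VV^*$ is a discontinuous function of $\Theta$, and Lemma~\ref{lem:comm} does not apply to it. We can nevertheless count the low frequencies in its range.

\begin{proposition}\label{prop:count}
Let $\alpha\in\mathbb R$ and $b\le1$, and let $j$ be the number of indices $i$ with $\sin(E_i+\alpha)<b$. Then $V^*X_\alpha V$ has at most $j$ eigenvalues below $b-C\kappa L$.
\end{proposition}

\begin{proof}
Write $X=X_\alpha$, $Y=Y_\alpha$, and $B=\sin(\Hop+\alpha I)$. Let $d>0$, and suppose that $V^*XV$ has $j+1$ eigenvalues below $b-2d$. We show that $d\le C\kappa L$. Let $P$ be the spectral projector of $X$ for $(-\infty,b-d]$, and let $Q$ be that of $B$ for $[b,\infty)$. Put
\[
 K_1=QK,\qquad S_1=K_1^*K_1,\qquad t=\tfrac32\eps,\qquad \Theta_1=t(S_1+tI)^{-1}.
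\]
Each $E_i$ contributes a term of rank one to $S$, so $S-S_1$ has rank at most $j$.

\emph{Step 1: $\Theta_1$ is nearly the identity on the range of $P$.}
Lemma~\ref{lem:shift} gives $BK_1=K_1Y^*+O(\tau)$, and hence $YS_1=S_1Y^*+O(\tau)$. For $u\ge t$, let
\[
 R_u=(S_1+uI)^{-1},\qquad J_u=\sqrt u\,K_1R_u,\qquad c_u=\min(1,u^{-1/2}).
\]
Then $\|J_u\|\le c_u$ and $\tau u^{-1/2}\le\kappa c_u$. Since $Y(S_1+uI)-(S_1+uI)Y^*=O(\kappa u)$, we have $Y^*R_u=R_uY+R_u\,O(\kappa)$. Therefore
\[
 BJ_u=\sqrt u\,K_1Y^*R_u+O(\tau u^{-1/2})=J_uX+O(\kappa c_u).
\]
The matrix $J_uP$ maps the range of $P$, where $X\preceq(b-d)I$, into the range of $Q$, where $B\succeq bI$. Fact~\ref{fact:syl} gives $\|J_uP\|\le C\kappa c_u/d$. The identity $I-\Theta_1=\int_t^\infty J_u^*J_u\,du/u$ now yields
\begin{equation}\label{eq:step1}
 \|P(I-\Theta_1)P\|\le CL\kappa^2/d^2 .
\end{equation}

\emph{Step 2: $\Theta$ is small on a large subspace of the range of $P$.}
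By assumption, the range of $V$ has a subspace $\mathcal V$ of dimension $j+1$ on which $v^*Xv\le(b-2d)\|v\|^2$. Consider the tent function
\[
 g(x)=\big(2-|x-(b-d-2)|\big)_+ .
\]
It equals $(b-d-x)_+$ on $[-1,1]$, which contains the spectrum of $X$. For $v\in\mathcal V$ we get $v^*g(X)v\ge d\|v\|^2$, so $y=g(X)v$ satisfies $\|y\|\ge d\|v\|$. Thus $\mathcal Y=g(X)\mathcal V$ is a $(j+1)$-dimensional subspace of the range of $P$.

Let $\chi(\theta)=3(\theta-\frac12)_+^2$. Then $\chi(\Theta)V=0$, and $\theta\le\frac35+\chi(\theta)$ for all $\theta$. Since $|\widehat g(u)|\le C/(1+u^2)$, Fact~\ref{fact:fourier} and Lemma~\ref{lem:comm} give
\[
 \|[\chi(\Theta),g(X)]\|\le C\int\frac{\min(\kappa|u|,1)}{1+u^2}\,du\le C\kappa L .
\]
For $y=g(X)v\in\mathcal Y$ we have $\chi(\Theta)y=[\chi(\Theta),g(X)]v$. Consequently,
\begin{equation}\label{eq:step2}
 y^*\Theta y\le\big(\tfrac35+C\kappa L/d\big)\|y\|^2\qquad\text{for all }y\in\mathcal Y .
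\end{equation}

\emph{Step 3: comparison.}
Since $\tS+\eps I\preceq S+tI$, we have $\Theta\succeq\frac23\,t(S+tI)^{-1}$. The matrix $t(S+tI)^{-1}-\Theta_1$ has rank at most $j$, so it annihilates a unit vector $y\in\mathcal Y$. By \eqref{eq:step1} and \eqref{eq:step2},
\[
 \tfrac23\big(1-CL\kappa^2/d^2\big)\le y^*\Theta y\le\tfrac35+C\kappa L/d .
\]
This forces $d\le C\kappa L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}

The rank of $S$ is at most $N$ and $\eta<\eps$, so $r\le N$ by Weyl's inequality. Assume $r\ge1$. The matrix $A$ is similar to
\begin{equation}\label{eq:M}
 M:=\Lambda^{1/2}A\Lambda^{-1/2}=V^*\tH V\Lambda^{-1}=V^*Y_0V+O(\kappa\eps)=V^*X_0V+O(\kappa).
\end{equation}
Here we used Lemma~\ref{lem:shift}, $\tS V=V\Lambda$, and $\tau/\eps\le\kappa\eps$.

Apply Proposition~\ref{prop:count} with $(\alpha,b)=(0,-\sin1)$, $(\pi,-\sin1)$, and $(\pi/2,\cos1)$. In each case $j=0$. Since $\sin1<0.85$, $\cos1>0.54$, and $\kappa L$ is small, we obtain
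\begin{equation}\label{eq:coarse}
 \|A\|\le\|M\|\le0.9,\qquad \Re(V^*TV)\succeq\tfrac12I .
\end{equation}
Next apply the proposition with $\alpha=0$ and $b=\sin E_j$. It gives $\lambda_j(V^*X_0V)\ge\sin E_j-C\kappa L$. By \eqref{eq:M}, Fact~\ref{fact:kahan}, and $r\le n$, the same bound holds for $\lambda_j(A)$ with a larger $C$. The theorem follows because $\arcsin$ is increasing and Lipschitz on $[-0.9,0.9]$. \qed

\section{Backward Error Analysis}\label{sec:back}

Let $\widetilde\mu=\sum_j\tp_j\delta_{\tE_j}$ be the computed spectral measure, and let $\widehat s_k=\int\e^{\iu k\theta}\,d\widetilde\mu$ be its signal.

\begin{theorem}\label{thm:back}
Under \eqref{eq:standing}, the tapered algorithm satisfies $\|\widehat s-s\|_m\le CL^2\eps$.
\end{theorem}

Since $\|\ts-s\|_m\le5\eta$, it suffices to compare $\widehat s$ with $\ts$. If $r=0$, then $\widehat s=0$ and $\|\ts\|_m\le5\|\tS\|\le5\eps$. We therefore assume $r\ge1$.

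Define a unitary matrix and an $r\times n$ matrix by
\[
 \hU=\e^{\iu\arcsin A}=\sqrt{I-A^2}+\iu A,\qquad \hK=\Lambda^{-1/2}f(\Lambda)V^* .
\]
By the definition of the weights $\tp_j$,
\begin{equation}\label{eq:shat}
 \widehat s_k=n\,(\hK e_0)^*\hU^k(\hK e_0).
\end{equation}
For $x>\eps$ we have $f(x)\ge0$ and $0\le x-f(x)\le3\eps$. Hence $0\le x-f(x)^2/x\le6\eps$, and
\begin{equation}\label{eq:gram}
 \hK^*\hK=\tS+O(\eps).
\end{equation}
We shall show that the central columns of $\hK$ are nearly a Krylov sequence for $\hU$. The residual is of order $\kappa\sqrt\eps$, which is too large for a direct estimate. It is, however, nearly orthogonal to the columns of $\hK$, so its effect on the signal is of order $\eps$ up to logarithms.

\subsection{The Residual of the Computed Dynamics}

\begin{proposition}\label{prop:res}
The matrix $\Gamma=\hU\hK-\hK T^\sharp$ satisfies $\Lambda^{1/2}\Gamma=O(\kappa\eps)$. In particular,
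\[
 \|\Gamma\|\le C\kappa\sqrt\eps,\qquad \|\hK^*\Gamma\|\le C\kappa\eps .
\]
\end{proposition}

\begin{proof}
In this proof, $P\simeq Q$ means $P=Q+O(\kappa\eps)$. Put $F=f(\Lambda)$ and $\Phi=f(\tS)=VFV^*$. A direct computation shows that $\tS-\Phi=\eps\chi(\Theta)$, where
\[
 \chi(\theta)=3-4\theta\ \text{ on }[0,\tfrac12],\qquad \chi(\theta)=\theta^{-1}-1\ \text{ on }[\tfrac12,2].
\]
This function has a Lipschitz derivative. Lemmas~\ref{lem:shift} and~\ref{lem:comm} and \eqref{eq:TZ} give the first of the following relations, and the second is its adjoint:
\begin{equation}\label{eq:Phi}
 T\Phi\simeq\Phi T^\sharp,\qquad T^{-1}\Phi\simeq\Phi T^* .
\end{equation}
Let $T_\pm=V^*T^{\pm1}V$. The second relation implies $(I-VV^*)T^{-1}\Phi\simeq0$. Using this, and compressing the second relation by $V$, we get
\begin{equation}\label{eq:Tpm}
 T_+T_-F=V^*TVV^*T^{-1}\Phi V\simeq F,\qquad FT_+^*\simeq T_-F .
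\end{equation}

Let $\hT=\Lambda^{1/2}\hU\Lambda^{-1/2}=\sqrt{I-M^2}+\iu M$, with the square root defined by its power series. By \eqref{eq:coarse},
\[
 \big\|I-\sqrt{I-M^2}\big\|\le1-\sqrt{1-0.81}<0.6 .
\]
Also $\Re(\iu M)=O(\kappa)$ by \eqref{eq:M}. Hence $\|\hT\|\le3$ and $\Re\hT\succeq0$. Moreover, \eqref{eq:M} gives $\hT-\hT^{-1}=2\iu M\simeq T_+-T_-$, that is,
\begin{equation}\label{eq:swap}
 \hT-T_+\simeq\hT^{-1}-T_- .
\end{equation}
Consider $D=(\hT-T_+)F$, and recall that $\|F\|\le2$. By \eqref{eq:swap} and \eqref{eq:Tpm}, respectively,
\[
 \hT D\simeq F-\hT T_-F,\qquad DT_+^*\simeq(\hT-T_+)T_-F\simeq\hT T_-F-F .
\]
Thus $\hT D+DT_+^*\simeq0$. Since $\Re T_+^*\succeq\frac12I$ by \eqref{eq:coarse}, Fact~\ref{fact:syl} gives $D\simeq0$. Finally, by \eqref{eq:Phi},
\[
 \Lambda^{1/2}\hU\hK=\hT FV^*\simeq T_+FV^*=V^*T\Phi\simeq V^*\Phi T^\sharp=\Lambda^{1/2}\hK T^\sharp .
\]
This is the first claim. The others follow from $\Lambda\succeq\eps I$ and $\hK^*\Gamma=VF\Lambda^{-1}(\Lambda^{1/2}\Gamma)$, where $\|F\Lambda^{-1}\|\le1$.
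\end{proof}

\subsection{Proof of Theorem~\ref{thm:back}}

The taper is constant on $[-m,m]$. Hence $T^\sharp z=Zz$ for every $z$ supported in $[-m,m-1]$, and for such $z$,
\begin{equation}\label{eq:onestep}
 \hU\hK z=\hK Zz+\Gamma z .
\end{equation}
Let $c$ be a unit vector supported in $[0,m]$. Iterating \eqref{eq:onestep} from $z=e_0$ gives
\[
 x:=\sum_{t=0}^mc_t\,\hU^t\hK e_0=\hK c+\sum_{u=0}^{m-1}\hU^u\Gamma c^{(u)},\qquad c^{(u)}=\sum_{t=u+1}^mc_te_{t-1-u}.
\]
Each $c^{(u)}$ has norm at most one, so the sum over $u$ has norm at most $m\|\Gamma\|$.

To bound its inner product with $\hK c$, apply \eqref{eq:onestep} to $z=Z^{-1}c,\ldots,Z^{-u}c$. These vectors are all supported in $[-m,m-1]$. Since $\hU$ is unitary, we obtain $\hU^{-u}\hK c=\hK Z^{-u}c+O(m\|\Gamma\|)$. Therefore
\[
 \big|(\hK c)^*\hU^u\Gamma c^{(u)}\big|\le\|\hK^*\Gamma\|+Cm\|\Gamma\|^2 .
\]
Summing over $u$, and using Proposition~\ref{prop:res} with $m\kappa=2L$, we get
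\[
 \big|\,\|x\|^2-\|\hK c\|^2\big|\le2m\|\hK^*\Gamma\|+Cm^2\|\Gamma\|^2\le CL^2\eps .
\]
By \eqref{eq:shat} and \eqref{eq:gram},
\[
 \|x\|^2=\frac1n\sum_{j,k=0}^m\overline{c_j}c_k\,\widehat s_{k-j},\qquad
 \|\hK c\|^2=\frac1n\sum_{j,k=0}^m\overline{c_j}c_k\,\ts_{k-j}+O(\eps).
\]
Taking the supremum over $c$ gives $\|\widehat s-\ts\|_m\le CL^2\eps$. \qed

\section{Forward Errors and the Heisenberg Limit}\label{sec:forward}

We continue to assume \eqref{eq:standing}. Fix a large universal constant $C_1$ and put
\[
 \delta=C_1L^2/n,\qquad \beta=C_1L^2\eps,
\]
so that $\tE_j\ge E_j-\delta$ and $\|\widehat s-s\|_m\le\beta$. Norms of functions on the circle are taken with respect to $d\theta/2\pi$.

\subsection{Error Bounds}

We first localize Theorem~\ref{thm:back} in energy.

\begin{lemma}\label{lem:test}
There is a $2\pi$-periodic function $\psi$ with $\psi(0)=1$ and the following property. Let $|E|\le\pi/2$ and $1\le q\le L$. Let each of $a(\theta)$ and $b(\theta)$ be a product, possibly empty, of at most $q$ factors $(\e^{\iu\theta}-\e^{\iu E'})/\delta$ with $|E'-E|<\delta$. Then
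\[
 \bigg|\int_{|\theta-E|<\delta}\overline{a(\theta)}\,b(\theta)\,|\psi(\theta-E)|^2\,d(\mu-\widetilde\mu)(\theta)\bigg|\le C4^q\beta .
\]
\end{lemma}

\begin{proof}
Let $D_h(\theta)=h^{-1}\sum_{t=0}^{h-1}\e^{\iu t\theta}$. It satisfies $\|D_h\|_2^2=1/h$ and $|D_h(\theta)|\le\min(1,\pi/(h|\theta|))$ for $|\theta|\le\pi$. Take
\[
 \psi=D_{\lceil m/4\rceil}\,D_h^{\ell},\qquad \ell=\lceil L\rceil,\qquad h=\lceil m/(4\ell)\rceil .
\]
This polynomial in $\e^{\iu\theta}$ has degree at most $m/2$. For large $C_1$ we have $\pi/h\le\delta/\e$.

The polynomials $a_1=a\,\psi(\cdot-E)$ and $b_1=b\,\psi(\cdot-E)$ have degree at most $m$. At circular distance $x$ from $E$, each linear factor has modulus at most $1+x/\delta$. Hence $|a_1|$ and $|b_1|$ are at most $2^q|D_{\lceil m/4\rceil}(x)|$ everywhere, and at most $2^q\e^{-L}$ when $x\ge\delta$. Theorem~\ref{thm:back} gives
\[
 \Big|\int\overline{a_1}\,b_1\,d(\mu-\widetilde\mu)\Big|\le m\beta\,\|a_1\|_2\|b_1\|_2\le4^{q+1}\beta .
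\]
Both measures are supported in $[-\pi/2,\pi/2]$, and their masses are $1$ and $\widehat s_0\le1+m\beta$. The region $|\theta-E|\ge\delta$ thus contributes at most $4^q(\eps/n)^2(2+m\beta)\le C4^q\beta$.
\end{proof}

\begin{corollary}[No gap]\label{cor:nogap}
Every $E_i$ with $p_i\ge C\beta$ is within $\delta$ of a computed energy. Every $\tE_j$ with $\tp_j\ge C\beta$ is within $\delta$ of a true energy. If $p_0\ge C\beta$, then $r\ge1$ and $|\tE_0-E_0|\le\delta$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:test} with $a=b=1$ and $E=E_i$. If no computed energy is within $\delta$ of $E_i$, the integral is at least $p_i$, so $p_i=O(\beta)$. The second claim is symmetric. The third follows from the first and Theorem~\ref{thm:var}.
\end{proof}

Theorem~\ref{thm:var} also limits the number of computed energies near the bottom of the spectrum. We can therefore annihilate all of them with a polynomial of low degree, as in Prony's method.

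\begin{corollary}[Super-resolution]\label{cor:cluster}
Let $1\le q\le\min(L,N)$ and $0<\sigma\le1$. Suppose $E_0,\ldots,E_{q-1}$ have weights at least $p$ and mutual distances at least $\sigma\delta$. Suppose also that $N=q$ or $E_q-E_{q-1}\ge2\delta$. If $p\,\sigma^{2q-1}\ge C^q\beta$, then $r\ge q$ and
\[
 |\tE_l-E_l|\le\frac{C^q\beta\delta}{p\,\sigma^{2q-2}}\qquad\text{for }0\le l<q .
\]
In particular, if $p_0\ge C\beta$ and $E_1-E_0\ge2\delta$, then $|\tE_0-E_0|\le CL^4\eps/(np_0)$.
\end{corollary}

\begin{proof}
Fix $l<q$. By Theorem~\ref{thm:var}, any computed energy with index $j\ge q$ is at least $E_{q-1}+\delta$. Apply Lemma~\ref{lem:test} at $E=E_l$. Give $a$ one factor for each other true energy at distance less than $\delta$, and give $b$ one factor for each computed energy at distance less than $\delta$. Only the atom of $\mu$ at $E_l$ contributes to the integral. Since $|\e^{\iu x}-1|\ge2|x|/\pi$ for $|x|\le\pi$, we obtain
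\begin{equation}\label{eq:prod}
 \prod_{j<\min(q,r)}\min\Big(1,\frac{|\tE_j-E_l|}\delta\Big)\le\frac{C^q\beta}{p\,\sigma^{q-1}} .
\end{equation}
If the constant in the hypothesis is large enough, the right side is less than $(\sigma/2)^q$. Then each of the $q$ disjoint intervals $|\theta-E_l|<\sigma\delta/2$ contains some $\tE_j$ with $j<q$. Hence $r\ge q$, and the $l$th interval contains $\tE_l$. The factors in \eqref{eq:prod} with $j\ne l$ are therefore at least $\sigma/2$, which gives the bound. The last claim is the case $q=\sigma=1$.
\end{proof}

The powers $\sigma^{2q-1}$ and $\sigma^{2q-2}$ are the ones found in the minimax theory of clustered point sources \cite{BGY}. Here the spectrum above the cluster is arbitrary and may carry nearly all of the weight.

For $q=1$ and $\eps\asymp\eta$, the bound is optimal up to the factor $L^4$. Moving $E_0$ by $h$ changes each $s_k$ with $|k|\le n$ by at most $np_0h$. It thus changes the signal by at most $(n+1)p_0h$ in the norm $\|\cdot\|_n$. No algorithm can detect a move of size $\eta/((n+1)p_0)$ under worst-case noise of size $\eta$.

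\subsection{Sampling Cost}\label{sec:cost}

Measuring all $n$ overlaps would take total evolution time of order $n^2$. Following Lin and Tong \cite{LT}, we choose the times at random instead. For $i=1,\ldots,N_{\rm s}$, independently draw $k_i$ uniformly from $\{1,\ldots,n\}$. Two Hadamard tests at time $k_i$ give a variable $\zeta_i\in\{\pm1\pm\iu\}$ with conditional mean $s_{k_i}$. Set $\ts_0=1$ and
\[
 \ts_k=\frac n{N_{\rm s}}\sum_{i:\,k_i=k}\zeta_i\qquad(1\le k\le n).
\]
Most of these numbers may be zero, but their error is small in the norm we need.

Let $\Xi_i$ be the Hermitian matrix of order $n+1$ with $\zeta_i$ on its $k_i$th superdiagonal and zeros on all other diagonals of nonnegative index. Then $\eta=\|N_{\rm s}^{-1}\sum_i(\Xi_i-\mathbb E\,\Xi_i)\|$, and each centered term has norm at most $4\sqrt2$. The matrix Hoeffding inequality \cite[Thm.~1.3]{Tropp} states that an average of $N_{\rm s}$ independent centered Hermitian matrices of order $d$ and norm at most $B$ has norm at least $t$ with probability at most $2d\e^{-N_{\rm s}t^2/(8B^2)}$. Hence, with probability at least $1-\vartheta$,
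\begin{equation}\label{eq:hoeff}
 \eta\le16\sqrt{\log\big(2(n+1)/\vartheta\big)/N_{\rm s}} .
\end{equation}

\begin{corollary}\label{cor:cost}
Assume exact state preparation and Hadamard tests, and let $p_0\ge p$ with $p$ known. For $0<\xi\le1$, the tapered algorithm achieves $|\tE_0-E_0|\le\xi$ with probability at least $1-\vartheta$ using the following resources.
\begin{enumerate}
\item[(i)] With no gap assumption: $n=\tO(\xi^{-1})$ and $N_{\rm s}=\tO(p^{-2})$.
\item[(ii)] If $E_1-E_0\ge\Delta\ge\xi$ with $\Delta$ known: $n=\tO(\Delta^{-1})$ and $N_{\rm s}=\tO(\Delta^2p^{-2}\xi^{-2})$.
\end{enumerate}
The maximal evolution time is $n$, and the total is at most $2nN_{\rm s}$.
\end{corollary}

\begin{proof}
For (i), choose $n$ and $\eps$ so that $n\ge C_0L^2$, $\delta\le\xi$, and $C\beta\le p$, and apply Corollary~\ref{cor:nogap}. For (ii), require $n\ge C_0L^2$, $2\delta\le\Delta$, and $C\beta\le p\xi/\Delta$, and apply Corollary~\ref{cor:cluster}. In both cases \eqref{eq:hoeff} gives $\eta\le\eps/2$ with $N_{\rm s}=\tO(\eps^{-2})$.
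\end{proof}

Alternatively, suppose each overlap is measured once with independent, centered, bounded noise. Then $\eta=\tO(n^{-1/2})$ with high probability \cite[\S4.1]{ELN}. For a gapped ground state and large $n$, Corollary~\ref{cor:cluster} gives the error $\tO(n^{-3/2}/p_0)$. This is the rate in $n$ proved for ESPRIT in \cite{DELZ}, obtained here without assuming that the ground state dominates the remaining weight.

\section{What Happens Without the Taper?}\label{sec:plain}

In this section $w_j=n^{-1/2}$, and we do not assume \eqref{eq:standing}.

\begin{theorem}\label{thm:plain}
If $\eps>0$ and $C\eta\log n\le\eps\le p_0/10$, the untapered algorithm satisfies
\[
 |\tE_0-E_0|\le\frac{C\log n}{n\eps}.
\]
\end{theorem}

With $\eps=p/10$ and the sampling scheme of section~\ref{sec:cost}, this gives accuracy $\xi$ with $n=\tO(p^{-1}\xi^{-1})$ and $N_{\rm s}=\tO(p^{-2})$. The untapered method is therefore also Heisenberg limited up to logarithms, though our bound requires evolutions that are longer by a factor $1/p$. Notice that the bound gets worse as the threshold is lowered. The next result shows that this effect is real.

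\begin{theorem}\label{thm:ghost}
Let $R\ge2$ and $c_R=\exp(-C\log^2R)$, with $C$ sufficiently large. Whenever $1/n\le\eps\le c_R$, there is an instance with $p_0\ge1/2$ and $\eta=\eps/R$ for which the untapered algorithm returns
\[
 \tE_0\le E_0-\frac{c_R}{n\eps}.
\]
The noise affects only the overlap $s_n$ and its conjugate.
\end{theorem}

Taking $R\asymp\log n$ proves the sharpness claim of Informal Theorem~\ref{inf:plain}. Taking $R$ fixed and $\eps=1/n$ gives a false eigenvalue whose depth does not tend to zero as $n\to\infty$. On the same data, the tapered algorithm has error $O(n^{-1}\log^2n)$.

\subsection{Proof of Theorem~\ref{thm:plain}}

We use the following extension theorem.

\begin{fact}[Bakonyi and Timotin \cite{BT}]\label{fact:BT}
If the Toeplitz matrix $(a_{k-j})_{j,k=0}^n$ has norm $t$, there is a function $\nu$ on the circle with $\|\nu\|_\infty\le Ct$ and $a_k=\int\e^{\iu k\theta}\nu\,d\theta/2\pi$ for $|k|\le n$.
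\end{fact}

Put $\rho=(n\eps)^{-1/2}$, $b=\sin E_0$, and $\tS^+=V\Lambda^{-1}V^*$. Let $\mathcal B$ be the unit ball in the range of $V$. For $v\in\mathbb C^n$, let $\widehat v(\theta)=\sum_jv_j\e^{\iu j\theta}$. Define $X$ by $(Xv)_j=(v_{j-1}-v_{j+1})/2\iu$, with missing entries read as zero. Then $v^*Xv=\int\sin\theta\,|\widehat v|^2\,d\theta/2\pi$.

\emph{Step 1: retained vectors have small entries.}
Let $\nu$ be given by Fact~\ref{fact:BT} for $\ts-s$, so that $\|\nu\|_\infty\le Cn\eta$. For $u\in\mathbb C^n$, define the complex measure $d\omega_u=n^{-1}\widehat u\,(d\mu+\nu\,d\theta/2\pi)$, and let $\|\omega_u\|$ be its total variation. Then
\[
 (\tS u)_j=\int\e^{-\iu j\theta}\,d\omega_u,\qquad (\tH u)_j=\int\e^{-\iu j\theta}\sin\theta\,d\omega_u .
\]
In particular, $\widehat{\tS u}$ is the convolution of $\omega_u$ with the Dirichlet kernel $\mathcal D(\theta)=\sum_{|j|\le2m}\e^{\iu j\theta}$. This kernel satisfies $\|\mathcal D\|_1\le C\log n$ and $|\mathcal D(\theta)|\le1/|\sin(\theta/2)|$. Using the Cauchy--Schwarz inequality for the first bound, we have
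\begin{equation}\label{eq:tv}
 \|\omega_u\|\le\sqrt{u^*Su/n}+C\eta\|\widehat u\|_1,\qquad \|\tS u\|_\infty\le\|\omega_u\|,\qquad \big\|\widehat{\tS u}\big\|_1\le C\|\omega_u\|\log n .
\end{equation}
For $v\in\mathcal B$, the vector $u=\tS^+v$ lies in $\eps^{-1}\mathcal B$ and satisfies $\tS u=v$ and $u^*Su\le2/\eps$. By \eqref{eq:tv}, the number $t=\sup_{v\in\mathcal B}\|\widehat v\|_1$ obeys $t\le C(\rho+\eta t/\eps)\log n$. The hypothesis on $\eps$ lets us absorb the last term. Hence
\begin{equation}\label{eq:flat}
 \|\widehat v\|_1\le C\rho\log n,\qquad \|v\|_\infty\le\|\omega_{\tS^+v}\|\le C\rho\qquad\text{for all }v\in\mathcal B .
\end{equation}
The matrix $\tH-X\tS$ vanishes outside its first and last rows, and $|y^*(\tH-X\tS)u|\le\|y\|_\infty\|\omega_u\|$ for all $y$ and $u$. By \eqref{eq:flat}, $V^*\tH V\Lambda^{-1}=V^*XV+O(\rho^2)$. Fact~\ref{fact:kahan} gives
\begin{equation}\label{eq:AX}
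 \lambda_0(A)=\lambda_0(V^*XV)+O(\rho^2\log n).
\end{equation}
(Step 3 shows that $r\ge1$.) Since $\tH$ is Hermitian, we also see that $[X,\tS]$ has rank at most four and that
\begin{equation}\label{eq:XS}
 |y^*[X,\tS]u|\le\|y\|_\infty\|\omega_u\|+\|u\|_\infty\|\omega_y\| .
\end{equation}

\emph{Step 2: lower bound.}
The function $g(\theta)=(b-\sin\theta)_+$ vanishes on the support of $\mu$ and satisfies $|g(\theta)-g(\theta')|\,|\mathcal D(\theta-\theta')|\le2$. For $v\in\mathcal B$ and $u=\tS^+v$, the convolution formula therefore gives
\[
 \|g\widehat v\|_\infty\le2\|\omega_u\|+C\eta\,\|g\widehat u\|_\infty\log n .
\]
Taking suprema over $\mathcal B$ and absorbing as before, we get $\|g\widehat v\|_\infty\le C\rho$. For a unit vector $v\in\mathcal B$, it follows that
\[
 v^*Xv\ge b-\|g\widehat v\|_\infty\|\widehat v\|_1\ge b-C\rho^2\log n .
\]

\emph{Step 3: upper bound.}
Let $a_j=n^{-1/2}\e^{-\iu jE_0}$, and set
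\[
 F=V(I-2\eps\Lambda^{-1})_+V^*,\quad x=VV^*a,\quad z=a-x,\quad v=Fx,\quad y=Fv .
\]
Since $\tS+\eps I\succ p_0aa^*$, we have $a^*(\tS+\eps I)^{-1}a\le1/p_0$. So the component of $a$ along eigenvalues of $\tS$ at most $4\eps$ has squared norm at most $5\eps/p_0\le1/2$. Hence $\|v\|^2\ge1/8$. Now write
\begin{equation}\label{eq:three}
 v^*(X-bI)v=y^*(X-bI)a+v^*[X,F]x-y^*Xz .
\end{equation}
We show that each term on the right is $O(\rho^2)$.

The vector $(X-bI)a$ has two nonzero entries, each of size at most $n^{-1/2}\le\rho$. Together with \eqref{eq:flat}, this bounds the first term.

By \eqref{eq:flat} and \eqref{eq:XS}, the matrix $\Lambda^{-1}V^*[X,\tS]V\Lambda^{-1}$ has norm $O(\rho^2/\eps)$. Its rank is at most four, so its Frobenius norm has the same bound. Each entry of $V^*[X,F]V$ is at most $2\eps$ times the corresponding entry of this matrix in modulus, because $t\mapsto(1-2\eps t)_+$ is $2\eps$-Lipschitz. This bounds the second term.

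For the third term, put $y_k=(\tS^+)^{k+1}y$ and $z_k=\tS^kz$. The vector $y$ involves only eigenvalues of $\tS$ above $2\eps$, and $z$ only eigenvalues in $[-\eps,\eps]$. Telescoping gives
\[
 y^*Xz=-\sum_{k\ge0}y_k^*[X,\tS]z_k .
\]
By \eqref{eq:flat}, $\|y_k\|_\infty\le C\rho(2\eps)^{-k-1}$ and $\|\omega_{y_k}\|\le C\rho(2\eps)^{-k}$. Also $\|z\|_\infty\le C\rho$, $\|\widehat z\|_1\le C\rho\log n$, and $z_k^*Sz_k\le2\eps^{2k+1}$. From \eqref{eq:tv} we get
\[
 \|\widehat{z_{k+1}}\|_1\le C\rho\eps^{k+1}\log n+\tfrac\eps2\|\widehat{z_k}\|_1 .
\]
By induction, $\|\widehat{z_k}\|_1\le C\rho\eps^k\log n$. Then \eqref{eq:tv} gives $\|\omega_{z_k}\|\le C\rho\eps^{k+1}$ and $\|z_k\|_\infty\le C\rho\eps^k$. By \eqref{eq:XS}, the $k$th term of the series is $O(2^{-k}\rho^2)$.

Thus \eqref{eq:three} gives $\lambda_0(V^*XV)\le b+C\rho^2$. With Step 2 and \eqref{eq:AX}, we obtain $|\lambda_0(A)-b|\le C\rho^2\log n$. Since $|b|\le\sin1$, clipping and applying $\arcsin$ increase this error by at most a constant factor. \qed

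\subsection{Proof of Theorem~\ref{thm:ghost}}

The instance is a ladder of levels, displaced logarithmically from the Fourier grid. Its exponentials are well conditioned, but some vectors of their dual basis are large at the ends of the time window. Set
\[
 q=\lceil\log_4(1000R)\rceil,\quad h=100q,\quad \gamma=\frac{2\pi}{h^2},\quad k_1=\Big\lfloor\frac1{8\eps}\Big\rfloor,\quad k_0=\big\lfloor k_1\e^{-201q^2}\big\rfloor .
\]
Since $q=O(\log R)$, the hypothesis $\eps\le c_R$ ensures that $k_0\ge1$ and $2\pi k_0\ge c_R/\eps$. For $k_0\le k\le k_1$, let
\[
 \sigma_k=\gamma\log(k/k_0)\in[0,\tfrac14],\qquad \theta_k=\frac{2\pi(k-\sigma_k)}n\in(0,\tfrac\pi4].
\]
These increasing numbers $\theta_k$ are the energies. Give weight $4\eps$ to each $\theta_k$ with $k>k_0$. Give the remaining weight, which is at least $1/2$, to $E_0=\theta_{k_0}=2\pi k_0/n$.

The matrix $S$ is the weighted sum of the projectors onto the unit vectors $a_k$ with entries $(a_k)_j=(-1)^kn^{-1/2}\e^{-\iu j\theta_k}$. The Gram matrix of these vectors is $I-B$, where $B_{kk}=0$ and, for $k\ne l$,
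\[
 B_{kl}=\frac{\sin\pi(\sigma_k-\sigma_l)}{n\sin\frac12(\theta_k-\theta_l)},\qquad
 \frac{2\gamma}\pi\,\frac{\log(k/l)}{k-l}\le B_{kl}\le\frac{2\pi\gamma}3\,\frac{\log(k/l)}{k-l}.
\]
The inequalities use $|\sigma_k-\sigma_l|\le|k-l|/4$ and $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$. The matrix with entries $\log(k/l)/(k-l)$, $k,l\ge1$, has norm at most $\pi^2$ \cite[Thm.~342]{HLP}, so $\|B\|\le1/2$. The nonzero eigenvalues of $S$ are therefore at least $2\eps$. Thresholding $S$ retains exactly the span of the $a_k$.

Let $y=(I-B)^{-1}\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Since $B$ has nonnegative entries, $y=\mathbf 1+By\ge\mathbf 1$. We claim that $y_k\ge2^i$ whenever $k\e^{2ih}\le k_1$. This holds for $i=0$. If it holds for $i$ and $k\e^{2(i+1)h}\le k_1$, then
\[
 y_k\ge\sum_{k\e^h\le l\le k\e^{2h}}B_{kl}\,y_l\ge2^i\,\frac{2\gamma h}\pi\sum_{k\e^h\le l\le k\e^{2h}}\frac1l\ge2^i\,\frac{\gamma h^2}\pi=2^{i+1}.
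\]
This proves the claim. In particular, $y_k\ge2^q$ for $k\le2k_0$.

Let $z$ be the indicator vector of $k_0<k\le2k_0$. Put $c=(I-B)^{-1}z$ and $v=\sum_kc_ka_k$. Then $a_k^*v=z_k$, so
\[
 v^*Hv=4\eps\sum_{k_0<k\le2k_0}\sin\theta_k\le16\pi\,\eps k_0^2/n .
\]
The entries of $c$ are nonnegative and sum to $y^*z\ge2^qk_0$. Moreover, $(a_k)_{\pm2m}=n^{-1/2}\e^{\pm\iu(\pi\sigma_k+\theta_k/2)}$, and $0\le\pi\sigma_k+\theta_k/2\le3\pi/8$. Hence $|v_{-2m}|=|v_{2m}|\ge2^qk_0/(4\sqrt n)$.

Now change $s_n$ by a complex number of modulus $n\eps/R$, so that $\eta=\eps/R$. This leaves $S$ unchanged and alters only the two off-diagonal corner entries of $H$. For a suitable phase of the perturbation,
\[
 v^*\tH v=v^*Hv-\frac\eps R\,|v_{2m}|^2\le\Big(16\pi-\frac{1000}{16}\Big)\frac{\eps k_0^2}n<0 .
\]
Since $v$ lies in the retained subspace, $\tE_0<0$. On the other hand, $E_0\ge c_R/(n\eps)$. \qed

\section{Conclusions}

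When both QSD matrices come from one overlap sequence and the Krylov basis is tapered, thresholding at twice the noise level is enough. The Ritz values remain variational up to $O(L^2/n)$, and the output is exact for a nearby signal on a quarter of the time window. These two statements need no gap or conditioning hypothesis. They imply Heisenberg-limited estimation of the ground-state energy, up to logarithms, and super-resolution of the lowest levels.

The analysis has limits. It requires Toeplitz noise shared by the two matrices, which holds automatically when they are assembled from one measured sequence. It does not exclude computed energies of small weight inside interior gaps of the spectrum. We have not optimized the constants or the powers of $L$, and we have not tested the taper numerically. The constants in Theorem~\ref{thm:ghost} are very small and its noise is adversarial, so that theorem does not predict how often the untapered method fails in practice.

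Two questions seem especially natural. Can the backward error bound be extended to nearly the whole time window? And does the untapered method match the tapered one when the noise is random?

\end{document}
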